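# A Short Proof of Earth Mover Recovery for Heat Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert and McMillan bound the Earth Mover Distance between separated heat sources and the estimate that $\ell_1$ minimisation produces from noisy sensor readings. We give a short, elementary proof of their bound, with an explicit failure probability that vanishes as the number of sensors grows. The proof attaches to each source an explicit combination of sensors that vanishes at all the other sources. This removes the interaction term from the bound and covers sources at the ends of the interval. We also show that with very few sensors no estimator attains the bound as printed, and we prove a substitute that holds for every admissible number of sensors.

## 1 Introduction

Touch a cold metal rod at a few points with a hot needle, wait, and then read a row of unreliable thermometers. The readings will not reveal exactly where the needle was, but they should reveal roughly where it was. Gilbert and McMillan [6] use this gap for privacy. Each sensor adds Gaussian noise to its reading, and their main theorem says that an analyst can still recover the approximate positions of the sources.

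This paper gives a simpler proof of that theorem. For each source we write down a combination of sensor kernels that equals one at that source, equals zero at the others, and lies below a narrow parabolic cap. An estimate that fits the data must then put nearly one unit of mass under each cap. An $\ell_1$ minimiser has almost no mass left to put anywhere else.

### 1.1 Source Localization

Let $T>0$ be the product of the diffusion constant and the elapsed time, and set
$$g(x)=\frac{1}{\sqrt{4\pi T}}e^{-x^2/4T},\qquad G(x)=\big(g(x-j/m)\big)_{j=1}^m .$$
We identify a nonnegative vector $f\in\mathbb R^n$ with the measure $\sum_l f_l\delta_{l/n}$ on $[0,1]$. Its readings at the $m$ sensors are $Af=\int G\,df$. As in the proof in [6], the true vector $f_0$ has $k\ge1$ unit sources, at grid points $x_1<\dots<x_k$. The data are
$$\tilde y=Af_0+Z,\qquad Z\sim\mathcal N(0,\sigma^2I_m).$$

The Earth Mover Distance (EMD) between two probability measures is the least cost of transporting one to the other, where moving a unit of mass from $x$ to $x'$ costs $|x-x'|$. The error of an estimate $f$ is
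$$D(f)=\mathrm{EMD}\left(\frac{f_0}{\|f_0\|_1},\frac{f}{\|f\|_1}\right)\le 1,$$
with the convention $D(0)=1$. All constants hidden by $O(\cdot)$ and $\lesssim$ are absolute. They are large, and we do not try to optimise them.

### 1.2 Related Work

Li, Osher and Tsai [9] treated one source, using a test function built from two sensors. The proof in [6] quotes their lemma, adds two curvature lemmas, sums over many pairs of sensors, and estimates the heat leaking between sources. We need none of these steps.

The closest other results we know are [2] and [5]. Bernstein and Fernandez-Granda [2, Theorem 2.7] allow signed sources and irregular sensors. They obtain local mass and second-moment estimates of the kind used below, by controlling a system of $2k$ interpolation equations with computer assistance. Eftekhari et al. [5] prove Wasserstein stability from nonnegativity alone. They use Chebyshev systems and determinant estimates, and their constants are exponential in $k$. Our argument is specific to equally spaced sensors and the Gaussian kernel. In return, it requires no linear system to be solved.

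Several ingredients are borrowed. The product $P$ in Lemma 4 is that of Romero, Ulanovskii and Zlotnikov [11, Proposition 4.2], with its zeros doubled. They bound its coefficients by Cauchy's inequality, whereas we multiply in one factor at a time. The exponential substitution behind it also appears in [1] and [13]. Certificates with double zeros or in product form are familiar for positive sources [4, 10, 12]. Bounding local mass by a one-sided approximation is the idea of the Chebyshev–Markov–Stieltjes inequalities [8]. Our probabilistic steps use the usual basic inequality for least squares [3] and the second-moment method of signal detection [7]. What we add is the three-term factor that pushes $P$ below a cap, and the resulting short route to the EMD bound. No result from these works is assumed.

## 2 Recovery Algorithm

Basis Pursuit Denoising with slack $\rho\ge0$ returns any
$$\hat f\in\arg\min_{f\in[0,1]^n}\|f\|_1\quad\text{s.t.}\quad \|Af-\tilde y\|_2\le(1+\rho)\sigma\sqrt m .$$
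We use minimality only through the fact that $\|\hat f\|_1\le k$ whenever $f_0$ is feasible.

The algorithm in [6] is printed with $\rho=0$, but the feasibility of $f_0$ is justified there by a tail bound for large $m$ and small positive $\rho$. We cover both choices.

The distinction matters. Take $\rho=0$, fix $n$ and let $m\to\infty$. Then $f_0$ is feasible exactly when $\|Z\|_2^2\le\sigma^2m$. A feasible point exists only if the component of $Z$ orthogonal to the range of $A$ obeys the same inequality. By the central limit theorem, both probabilities tend to $1/2$. So about half of all runs return nothing, and $f_0$ is feasible in all but a vanishing fraction of the rest.

## 3 Diffusion on the Unit Interval

The following is the main theorem of [6, Section 4], with "with high probability" made explicit. We write $a$ for the separation parameter, which is called $A$ there.

**Theorem 1.** *Let $0\le\rho\le T^3$, and suppose that*

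1. $m\sqrt{T/2}>1$,
2. $\sqrt{2T}<1$,
3. $|x_i-x_j|>\sqrt{2T}+2a$ *for all $i\ne j$, where $a>0$.*

*There is an event of probability $1-O(1/(mT^7))$ on which the following hold. If $\rho=T^3$, then $f_0$ is feasible. Whenever $f_0$ is feasible,*
$$D(\hat f)\le\min\left\{1,\;O\left[\frac1{1-\min\{1,C\}}\left(\frac1k\sqrt{\frac{T^{1.5}C}{\sqrt T+1}}+k\min\{1,C\}+\frac{T^2C}{(T+1)k}\right)\right]\right\},\tag{1}$$
*where $C=\min\{k,\sqrt T[\sigma+ke^{-a^2/4T}]\}$. In fact,*
$$D(\hat f)\lesssim \frac{T\sqrt\sigma}{k}+\sqrt T\,\sigma.\tag{2}$$

The right side of (1) is read as $1$ when $C\ge1$. The stronger bound (2) has no interaction term. The bound on the failure probability is uniform in $n$, $k$, $\sigma$, $a$ and the source positions, but it is informative only when $m$ is large in terms of $T$. The next result applies to every $m$ allowed by Assumption 1, and to arbitrary noise.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $0\le\rho\le1$, and $f_0$ is feasible. Then*
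$$D(\hat f)\lesssim\sqrt{T\varepsilon}+\varepsilon,\qquad \varepsilon=\frac{\sigma T^{1/4}}{\sqrt k}+e^{-a^2/4T}.$$
*The exponential term can be omitted if $m(\sqrt{2T}+2a)\ge6$.*

Assumptions 2 and 3 give $k\sqrt{2T}<2$, that is,
$$k^2T<2.\tag{3}$$
Also $\varepsilon\le C/\sqrt T$ when $C<1$. Hence Theorem 2 gives (1) for every admissible $m$, at the price of a factor $O(1/T)$. Both theorems are proved in the Appendix.

Some price is unavoidable. The following lower bound shows that (1) is false if its probability is required to be uniformly high over all $m$ allowed by Assumption 1.

**Theorem 3.** *Let $T\to0$, and put $\ell=\log(1/T)$, $n=m=\lceil2/\sqrt T\rceil$, $k=1$ and $\sigma=T^{-1/2}\ell^{-1/4}$. Then Assumptions 1–3 hold and the right side of (1) tends to zero. However, for every estimator $\hat f$ there is a source position with $\mathbb P(D(\hat f)\ge1/4)\ge1/2-o(1)$.*

**Proof.** The assumptions are immediate, and $C\le\ell^{-1/4}+\sqrt T\to0$.

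The sum of $g$ over any grid of spacing $1/m$ is at most $m+g(0)\lesssim T^{-1/2}$. Hence $0\le\langle G(x),G(x')\rangle\lesssim1/T=\sigma^2\sqrt\ell$. Let $J$ be the set of grid points in $[0,1/4]$, or the set in $[3/4,1]$. The average $\bar G$ of $G$ over $J$ has entries $O(1)$, so $\|\bar G\|_2^2/\sigma^2\lesssim\sqrt{T\ell}$.

Let $Q_J$ be the law of $\tilde y$ when the source is uniform on $J$. Integrating products of Gaussian likelihood ratios, and using $e^s-1\le se^s$, gives
$$\chi^2\big(Q_J\,\|\,\mathcal N(0,\sigma^2I_m)\big)=\frac1{|J|^2}\sum_{x,x'\in J}\left(e^{\langle G(x),G(x')\rangle/\sigma^2}-1\right)\le e^{O(\sqrt\ell)}\frac{\|\bar G\|_2^2}{\sigma^2}\to0 .$$
The two laws $Q_J$ are therefore $o(1)$ apart in total variation, and any test between them has average error at least $1/2-o(1)$. But whenever $D(\hat f)<1/4$, the mean of $\hat f/\|\hat f\|_1$ lies on the same side of $1/2$ as the source. ∎

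The discrepancy can be traced to the appendix of [6]. The constant $C_2$ there, a maximum of $|g'|$, is bounded by $O(T^{-1/2})$, although its order is $T^{-1}$. That estimate is what produces the factor $\sqrt T$ in $C$. Theorem 1 obtains the printed powers of $T$ from the randomness of the noise instead.

## References

[1] A. Baranov, Yu. Belov and K. Gröchenig. Complete interpolating sequences for the Gaussian shift-invariant space. arXiv:2112.01248.

[2] B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. arXiv:1707.00808.

[3] P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

[4] Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.

[5] A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi. Sparse non-negative super-resolution — simplified and stabilised. arXiv:1804.01490.

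[6] A. C. Gilbert and A. McMillan. Local differential privacy for physical sensor data and sparse recovery. arXiv:1706.05916.

[7] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[9] Y. Li, S. Osher and R. Tsai. Heat source identification based on $\ell_1$ constrained minimization. *Inverse Problems and Imaging*, 2014.

[10] V. I. Morgenshtern and E. J. Candès. Super-resolution of positive sources: the discrete setup. arXiv:1504.00717.

[11] J. L. Romero, A. Ulanovskii and I. Zlotnikov. Sampling in the shift-invariant space generated by the bivariate Gaussian function. arXiv:2306.13619.

[12] G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. *Information and Inference*, 2018.

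[13] M. Vetterli, P. Marziliano and T. Blu. Sampling signals with finite rate of innovation. *IEEE Trans. Signal Process.*, 2002.

## 4 Appendix

The first lemma builds the test functions, in coordinates where the sensors sit at the integers. The second turns them into a transport plan.

**Lemma 4.** *Let $\phi(u)=e^{-\beta u^2/2}$ with $\frac1{144}\le\beta\le\frac14$. Let $N\ge3$, and let $u_1<\dots<u_k$ be points of $[0,N+1]$ with gaps at least $6$. For each $i$ there is a function $q_i(u)=\sum_{j=1}^Nc_{ij}\phi(u-j)$ such that*

- *(a) $q_i(u_i)=1$, and $q_i(u_l)=0$ for $l\ne i$;*
- *(b) $q_i(u)\le\max\{0,\,1-(u-u_i)^2\}$ for all real $u$;*
- *(c) $|c_{ij}|\lesssim2^{-|j-u_i|}$.*

**Proof.** Choose an integer $b\in[2,N-1]$ with $|b-u_i|\le2$, and put
$$P(u)=\phi(u-b)\prod_{l<i}\big(1-e^{-\beta(u-u_l)}\big)^2\prod_{l>i}\big(1-e^{\beta(u-u_l)}\big)^2,\qquad\lambda=\frac{P'(u_i)}{P(u_i)} .$$
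Since $|u_{i\pm r}-u_i|\ge6r$,
$$P(u_i)\ge e^{-2\beta}\prod_{r\ge1}(1-e^{-6\beta r})^4\gtrsim1,\qquad|\lambda|\le2\beta+\sum_{r\ge1}\frac{4\beta}{e^{6\beta r}-1}\lesssim1 .$$
Write $t=u-u_i$ and define
$$q_i(u)=\frac{P(u)}{P(u_i)}L(t),\qquad L(t)=1-\frac\lambda\beta\sinh\beta t-\left(\frac{|\lambda|}\beta+\frac{2e^{|\lambda|}}{\beta^2}\right)(\cosh\beta t-1).$$
Property (a) is clear.

For (b), the inequalities $|\sinh s-s|\le\cosh s-1$ and $\cosh s-1\ge s^2/2$ give
$$L(t)\le1-\lambda t-e^{|\lambda|}t^2 .$$
If $|t|\ge1$, the right side is at most zero, so $q_i(u)\le0$. If $|t|\le1$, it is at most $e^{-\lambda t}(1-t^2)$. On that interval $P$ is positive and log-concave, because $\log(1-e^{-s})$ is concave for $s>0$. Thus $P(u)\le P(u_i)e^{\lambda t}$ there, and $q_i(u)\le1-t^2$.

For (c), completing the square shows that multiplying by an exponential shifts a Gaussian to the adjacent sensor:
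$$e^{\pm\beta(u-z)}\phi(u-j)=e^{\beta(\frac12\pm(j-z))}\phi\big(u-(j\pm1)\big).\tag{4}$$
Call $\sum_j|c_j|2^{|j-b|}$ the *size* of $\sum_jc_j\phi(u-j)$. By (4), $L(u-u_i)\phi(u-b)$ has size $O(1)$ and uses only the indices $b-1,b,b+1$.

Now multiply in the factors $1-e^{\beta(u-u_{i+r})}$ for $r=1,\dots,k-i$ in order, twice each. Each multiplication raises the largest index by at most one and does not lower the smallest. So when a factor belonging to $u_{i+r}$ is applied, every index present satisfies
$$j\le b+2r\le u_{i+r}+2-4r .$$
Then $\frac12+j-u_{i+r}\le-r$, and by (4) the size is multiplied by at most $1+2e^{-\beta r}$. The new indices are at most $u_{i+r}-1\le N$.

The factors belonging to $u_{i-r}$ are handled symmetrically, and they keep the indices at least $u_{i-r}+1\ge1$. Hence $q_i$ uses only indices in $[1,N]$, and its size is $\lesssim\prod_{r\ge1}(1+2e^{-\beta r})^4\lesssim1$. ∎

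Let $\Delta(x)=\min_i|x-x_i|$. In the next lemma the sources may have any positive strengths.

**Lemma 5.** *Suppose that Assumptions 1–3 hold and $m(\sqrt{2T}+2a)\ge6$. Let $f_0=\sum_iw_i\delta_{x_i}$ have total mass $W$, and let $f\ge0$ satisfy $\|f\|_1\le W$. Put*
$$v=A(f-f_0),\qquad\eta=\frac{T^{1/4}\sqrt k\,\|v\|_2}{W\sqrt m}.$$
*Then $\int\Delta^2\,df\lesssim W\eta$ and $D(f)\lesssim\sqrt{T\eta}+\eta$.*

**Proof.** We first thin out the sensors. Let $p=\max\{1,\lfloor m\sqrt{2T}/6\rfloor\}$ and $h=p/m$. The hypotheses give
$$\sqrt{2T}/12\le h\le\sqrt{2T}/2,\qquad6h\le\sqrt{2T}+2a .$$
Some residue class of sensors modulo $p$ carries at most a fraction $1/p$ of $\|v\|_2^2$. Keep only that class, and call its entries $v'_1,\dots,v'_N$. Here $N\ge3$, since $m>2$ if $p=1$ and $m/p>6$ otherwise.

Take the affine coordinate $u$, with unit length $h$, in which these sensors sit at $1,\dots,N$. It maps $[0,1]$ into $[0,N+1]$, and Lemma 4 applies with $\beta=h^2/2T$. Moreover,
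$$\int\phi(u-j)\,d(f-f_0)=\sqrt{4\pi T}\,v'_j .$$
The numbers $\omega_j=\sum_i2^{-|j-u_i|}$ are $O(1)$ and have sum $O(k)$, so $\|\omega\|_2\lesssim\sqrt k$. By (a), (c) and Cauchy–Schwarz,
$$E:=\sum_i\left|\int q_i\,df-w_i\right|\lesssim\sqrt T\sum_j\omega_j|v'_j|\lesssim\sqrt{\frac{Tk}{mh}}\,\|v\|_2\lesssim W\eta .$$

The intervals $I_i=[x_i-h,x_i+h]$ are disjoint. By (b), we have $q_i\le\mathbf 1_{I_i}$ and $1-\sum_iq_i\ge\min\{1,\Delta^2/h^2\}$. Integrating against $f$ gives
$$\sum_i\min\{w_i,f(I_i)\}\ge W-E,\qquad\int\min\{1,\Delta^2/h^2\}\,df\le\|f\|_1-W+E\le E.\tag{5}$$
Since $\Delta\le1$ and $h\le1$, the first claim follows.

If $f\neq0$, then $f/\|f\|_1\ge f/W$. For each $i$, take mass $\min\{w_i,f(I_i)\}/W$ from the part of $f/W$ in $I_i$ and move it to $x_i$. By (5) and Cauchy–Schwarz, the total cost is at most
$$\frac1W\int_{\bigcup_i I_i}\Delta\,df\le h\sqrt{E/W}.$$
By (5) the unmatched mass is at most $E/W$, and it travels a distance of at most $1$. Hence $D(f)\le h\sqrt{E/W}+E/W\lesssim\sqrt{T\eta}+\eta$. If $f=0$, then $E=W$ and the same bound holds. ∎

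**Proof of Theorem 2.** Since $f_0$ is feasible, $\|\hat f\|_1\le k$ and $\|A(\hat f-f_0)\|_2\le4\sigma\sqrt m$. If $m(\sqrt{2T}+2a)\ge6$, apply Lemma 5 with $W=k$. Otherwise Assumption 1 forces $a<\sqrt{2T}$, so $\varepsilon>e^{-1/2}$ and the bound follows from $D\le1$. ∎

For Theorem 1 it remains to improve the bound on $\|A(\hat f-f_0)\|_2$, using the fact that Gaussian noise is nearly orthogonal to this vector.

**Proof of Theorem 1.** We may assume $mT^7\ge1$, since otherwise the probability bound is vacuous. Then $m\sqrt{2T}\ge6$, so Lemma 5 is available.

Let $\Pi$ be the orthogonal projection onto the span of the $2k$ vectors $G(x_i),G'(x_i)$. Put
$$\zeta(x)=\langle Z-\Pi Z,G(x)\rangle,\qquad S=\max_{[0,1]}|\zeta''|,\qquad\tau=\sigma\sqrt{mT^3}.$$
We have $S\le|\zeta''(0)|+\int_0^1|\zeta'''|$ and $|g''|,|g'''|\lesssim T^{-2}$, so $\mathbb ES^2\lesssim\sigma^2mT^{-4}$. Also $\mathbb E\|\Pi Z\|_2^2\le2k\sigma^2$ and $\operatorname{Var}\|Z\|_2^2=2m\sigma^4$. By (3) and the inequalities of Markov and Chebyshev, the event
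$$\|\Pi Z\|_2\le\tau,\qquad S\le\tau\sqrt m,\qquad\big|\|Z\|_2^2-\sigma^2m\big|\le\tau^2$$
has probability $1-O(1/(mT^7))$. We work on this event. Its last inequality makes $f_0$ feasible when $\rho=T^3$.

Suppose $f_0$ is feasible, and apply Lemma 5 with $f=\hat f$ and $W=k$. By (3), $\int\Delta^2d\hat f\lesssim\|v\|_2/\sqrt m$. Both $\zeta$ and $\zeta'$ vanish at every source, so $|\zeta|\le S\Delta^2$ on $[0,1]$. Therefore
$$|\langle Z,v\rangle|=\left|\langle\Pi Z,v\rangle+\int\zeta\,d\hat f\right|\lesssim\tau\|v\|_2 .$$
The constraint on $\hat f$ gives $\|Z-v\|_2^2\le(1+\rho)^2\sigma^2m\le\sigma^2m+3\tau^2$. Expanding the square,
$$\|v\|_2^2\le4\tau^2+2\langle Z,v\rangle\lesssim\tau^2+\tau\|v\|_2 .$$
Thus $\|v\|_2\lesssim\tau$, so $\eta\lesssim\sigma T^{7/4}/\sqrt k$. Lemma 5 and (3) now give
$$D(\hat f)\lesssim(k^2T)^{3/8}\,\frac{T\sqrt\sigma}{k}+\frac{\sigma T^{7/4}}{\sqrt k}\lesssim\frac{T\sqrt\sigma}k+\sqrt T\,\sigma,$$
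which is (2).

If $C\ge1$, then (1) says only that $D(\hat f)\le1$. If $C<1$, then $\sqrt T\sigma\le C$, so (2) gives $D(\hat f)\lesssim\frac1k\sqrt{T^{1.5}C}+C$. Since $\sqrt T+1<2$ and $k\ge1$, this implies (1). ∎
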